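# An Elementary Proof of the Generalization Error Bound for Collaborative Prediction with Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the Srebro–Jaakkola generalization error bound for low-rank matrices, with its original constants. Earlier proofs count sign configurations by appealing to real algebraic geometry. We count them by maximizing one function and comparing the dimensions of two vector spaces.

## 1 Introduction

In collaborative prediction, some entries of an $n\times m$ matrix $Y$ of user-item preferences are revealed, and the rest must be predicted. A common method fits a low-rank matrix $X$ to the set $S$ of revealed entries. For binary preferences, the prediction for entry $(i,a)$ is $\operatorname{sign}^{\pm}X_{ia}$, which is $+1$ if $X_{ia}\ge 0$ and $-1$ otherwise. Let $\mathcal D(X;Y)$ be the fraction of all entries that are predicted wrongly, and $\mathcal D_S(X;Y)$ the same fraction within $S$.

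Srebro and Jaakkola [1] showed that for random $S$, the error $\mathcal D$ cannot much exceed $\mathcal D_S$, whatever $Y$ is. The difficulty lies in counting the sign configurations of low-rank matrices, and we carry out this count from first principles. We write down a rational map that takes every value on every sign configuration. If there are $T$ configurations, this gives $T$ linearly independent copies of the space of polynomials in the map. These copies must fit inside a space whose dimension is easy to compute.

**Prior Work** The proof in [1] combines a count of linear classifications with the bound of Goodman and Pollack [3] and Alon [4] on the number of realizable oriented matroids. That bound rests on Milnor's theorem on Betti numbers [5].

The simplest earlier argument we know, due to Srebro, Alon and Jaakkola [2], applies Warren's theorem [6] to the entries of a factored matrix. The deduction is brief because Warren's theorem contains the count. Its proof needs a perturbation to general position, a topological analysis of intersections of hypersurfaces, and Bézout's theorem. There are shorter arguments that bound the number of regions of a single hypersurface by its total degree, as in [7, Appendix A]. Here they cost a factor $(nm)^{r(n+m)}$ for rank $r$, which is too much for the theorem of [1] when $m$ is large. For zero patterns, Rónyai, Babai and Ganapathy [8] replaced algebraic geometry by linear algebra, but their argument does not distinguish signs.

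Two ideas that we use are known.

- Regions can be marked by critical points of the product of their defining polynomials. See Varchenko [9], Catanese *et al.* [10, Proposition 10] and, closest to our use, Breiding, Sturmfels and Wang [11, Corollary 8], who count the critical points with a Chern class formula from [10]. Such critical points are also combined with linear algebra in recent work on the polarization problem [12].
- Bounding the degree of a map by comparing dimensions of polynomial spaces is a classical device, in the tradition of Perron's work on algebraic dependence (see [13]).

Our contribution is to join these ideas through a map that is onto from every region, and to count degrees separately for each row and column. The first choice removes all questions of smoothness and of isolated solutions. The second gives the required constants.

## 2 The Generalization Error Bound

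The following is Theorem 1 of [1]. Logarithms are natural; taking them in base two only weakens the statement.

**Theorem 1.** *Let $n,m>2$, $Y\in\{\pm1\}^{n\times m}$ and $\delta>0$, and let $k$ be an integer. If $S$ is uniformly distributed among the sets of $|S|$ entries, then with probability at least $1-\delta$, every $X$ with $\operatorname{rank}X<k$ satisfies*

$$\mathcal D(X;Y)<\mathcal D_S(X;Y)+\sqrt{\frac{k((k+1)n+m)\log n-\log\delta}{2|S|}}.$$

The reduction to counting is the one in [1]. We may assume $k\ge1$ and $\delta<1$, and throughout we put $r=k-1$.

Hoeffding's inequality [14, Theorems 1 and 4] concerns $s$ numbers drawn without replacement from a finite population in $[0,1]$. It says that their mean falls below the population mean by $\epsilon$ or more with probability at most $e^{-2s\epsilon^2}$. So for each fixed $X$,

$$\Pr_S\big(\mathcal D(X;Y)\ge \mathcal D_S(X;Y)+\epsilon\big)\le e^{-2|S|\epsilon^2}.$$

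This event depends on $X$ only through its *sign configuration* $\operatorname{sign}^\pm X\in\{\pm1\}^{n\times m}$. Let $f(n,m,r)$ be the number of sign configurations of matrices of rank at most $r$. Take $\epsilon$ to be the square root in Theorem 1. By a union bound, the theorem follows from

$$\log f(n,m,r)\le k((k+1)n+m)\log n, \tag{1}$$

which we prove next.

## 3 Counting Sign Configurations of Low-Rank Matrices

It costs nothing to allow a fixed offset $C\in\mathbb R^{n\times m}$, although (1) needs only $C=0$. Let $Z^1,\dots,Z^T$ be the distinct sign configurations of the matrices $C+X$ with $\operatorname{rank}X\le r$. If $r=0$ then $T=1$, so in the three lemmas below we assume $r\ge1$.

Write $X_{ia}=\langle u_i,v_a\rangle$ with $u_i,v_a\in\mathbb R^r$. Collect these vectors into one point $x=(u_1,\dots,u_n,v_1,\dots,v_m)\in\mathbb R^N$, where $N=r(n+m)$, and put

$$p_{ia}(x)=C_{ia}+\langle u_i,v_a\rangle,\qquad P=\prod_{i,a}p_{ia}.$$

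Choose a point realizing each $Z^s$, and increase every entry of $C$ slightly to a rational number. At the chosen points, negative entries stay negative and all other entries become positive. We may therefore assume that $C$ is rational and that the $T$ disjoint open sets

$$\Omega_s=\{x: Z^s_{ia}\,p_{ia}(x)>0\text{ for all }i,a\}$$

are nonempty.

We study the map $\Phi(x)=x-\nabla\log|P(x)|$. Its $N$ coordinates are rational functions over $\mathbb Q$. They come in blocks of $r$, one block for each row and one for each column:

$$\varphi_i=u_i-\sum_{a}\frac{v_a}{p_{ia}},\qquad \psi_a=v_a-\sum_i\frac{u_i}{p_{ia}}. \tag{2}$$

**Lemma 2.** *$\Phi$ maps each $\Omega_s$ onto $\mathbb R^N$.*

*Proof.* Fix $w\in\mathbb R^N$. The continuous function

$$g(x)=|P(x)|\,e^{-\|x-w\|^2/2}$$

is positive on $\Omega_s$, vanishes on its boundary, and tends to zero at infinity. It therefore attains a maximum in $\Omega_s$. At that point, $0=\nabla\log g(x)=w-\Phi(x)$. □

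For $\alpha\in\mathbb Z_{\ge0}^N$, write $\Phi^\alpha=\Phi_1^{\alpha_1}\cdots\Phi_N^{\alpha_N}$.

**Lemma 3.** *There is a linear form $\ell(x)$ with rational coefficients such that the functions $\ell^t\Phi^\alpha$, for $0\le t<T$ and $\alpha\in\mathbb Z_{\ge0}^N$, are linearly independent over $\mathbb Q$.*

*Proof.* Choose $w\in\mathbb R^N$ at which no nonzero polynomial over $\mathbb Q$ vanishes. Almost every $w$ will do, since there are only countably many such polynomials. By Lemma 2 there are distinct points $x_1,\dots,x_T$ with $\Phi(x_s)=w$. Choose a rational linear form $\ell$ taking distinct values at these points; its coefficient vector need only avoid finitely many hyperplanes.

A linear relation among the functions can be written as $\sum_{t<T}h_t(\Phi)\,\ell^t=0$, where the $h_t$ are polynomials over $\mathbb Q$. Evaluating at each $x_s$ shows that the polynomial $\sum_{t<T}h_t(w)z^t$ has the $T$ distinct roots $z=\ell(x_s)$. Its degree is less than $T$, so every $h_t(w)$ is zero. By the choice of $w$, every $h_t$ is the zero polynomial. □

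It remains to clear denominators. Fix a positive integer $L$. Call $\alpha$ *admissible* if its entries sum to at most $L$ in each row block and to at most $nL$ in each column block. By "degree in $u_i$" we mean total degree in the $r$ coordinates of $u_i$. For a fraction, this is the degree of the numerator minus that of the denominator.

**Lemma 4.** *If $\alpha$ is admissible, then $P^{(n+1)L}\Phi^\alpha$ is a polynomial over $\mathbb Q$. Its degree is at most $m(n+2)L$ in each $u_i$ and at most $n(n+2)L$ in each $v_a$.*

*Proof.* Expand $\Phi^\alpha$ using (2). The denominator $p_{ia}$ appears only in $\varphi_i$ and $\psi_a$, so it occurs at most $L+nL$ times in any term. Hence $P^{(n+1)L}$ clears all denominators.

In $u_i$, the polynomial $P$ has degree $m$, the terms of $\varphi_i$ have degree at most $1$, and the terms of every other block in (2) have degree at most $0$. The degree of the product in $u_i$ is thus at most $m(n+1)L+L\le m(n+2)L$. In the same way, its degree in $v_a$ is at most $n(n+1)L+nL=n(n+2)L$. □

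Comparing dimensions now gives the count.

**Theorem 5.** *For any $C\in\mathbb R^{n\times m}$ and $r\ge0$, the number of sign configurations of the matrices $C+X$ with $\operatorname{rank}X\le r$ is at most*

$$B=m^{rn}(n+2)^{r(n+m)}.$$

*Proof.* The case $r=0$ is trivial. For $r\ge1$, let $M(d)=\binom{d+r}{r}\sim d^r/r!$ be the number of monomials of degree at most $d$ in $r$ variables. There are $M(L)^nM(nL)^m$ admissible $\alpha$.

By Lemma 3, the polynomials $\ell^tP^{(n+1)L}\Phi^\alpha$, with $0\le t<T$ and $\alpha$ admissible, are linearly independent over $\mathbb Q$. The factor $\ell^t$ adds at most $T$ to each degree in Lemma 4. Counting the monomials available to these polynomials gives

$$T\cdot M(L)^n\,M(nL)^m\le M\big(m(n+2)L+T\big)^n\,M\big(n(n+2)L+T\big)^m.$$

Letting $L\to\infty$ yields $T\le (m(n+2))^{rn}(n+2)^{rm}=B$. □

*Proof of (1).* If $2k>n$, then $2^n\le n^k$: for $n=3$ use $8<9$, and for $n\ge4$ use $2^n<4^k$. So $f(n,m,r)\le2^{nm}\le n^{km}$, which suffices.

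For the remaining case, put $\theta=2r/n+r/n^3$. The inequalities $\log m\le4\log n+m/n^4$ and $\log(n+2)\le\log n+2/n$ give

$$\log B\le r(5n+m)\log n+\theta(n+m). \tag{3}$$

When $2k\le n$ we have $\theta<1<\log n$, so Theorem 5 with $C=0$ gives

$$\log f(n,m,r)\le\big((5r+1)n+km\big)\log n.$$

Finally, $k(k+1)-(5r+1)=(r-1)^2\ge0$. □

This completes the proof of Theorem 1.

**Matrices of rank exactly $k$** Theorem 1 is stated in [1] for rank less than $k$, but the count there (Theorem 3 of [1]) also covers rank $k$. The offset $C$ lets us recover this as well.

**Corollary 6.** *For $n,m>2$ and $k\ge1$, we have $f(n,m,k)\le5^m n^{k(k+1)n+(k-1)m}$. Moreover, Theorem 1 holds with $\operatorname{rank}X\le k$ in place of $\operatorname{rank}X<k$.*

*Proof.* Write $X_{ia}=\langle u_i,v_a\rangle$ with vectors in $\mathbb R^k$. Rescale each vector by a positive number so that its last coordinate is $0$ or $\pm1$. This preserves all signs. The last coordinates now contribute one of at most $3^{n+m}$ offsets $C$, and the other coordinates contribute a matrix of rank at most $r$. By Theorem 5 and (3),

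$$f(n,m,k)\le3^{n+m}B\le(3e^\theta)^{n+m}\,n^{r(5n+m)}.$$

Suppose $n>4r$. Then $\theta\le\frac{n-1}{2n}+\frac1{4n^2}<\frac12$, so $3e^\theta<5$. Also $5n^{5r}\le n^{k(k+1)}$: for $r=0$ this says $5\le n^2$, and for $r\ge1$ it follows from $n\ge5$ and $5r+1\le k(k+1)$. This gives the stated count.

Suppose instead $n\le4r$. Then $2^n\le(16/n)^{n/4}n^r\le e^{4/e}n^r<5n^r$, and the trivial bound $2^{nm}$ suffices.

For the second claim we need $f(n,m,k)\le n^{k((k+1)n+m)}$. For $n\ge5$ this follows from the count just proved. For $n\in\{3,4\}$, use $f\le3^{n+m}$ when $k=1$, and $f\le2^{nm}\le n^{2m}$ when $k\ge2$. □

## 4 Discussion

The count uses three facts: the gradient vanishes at an interior maximum, a nonzero polynomial of degree less than $T$ has fewer than $T$ roots, and a linearly independent set is no larger than the dimension of its space. The points $x_s$ may be degenerate critical points, and the hypersurfaces $p_{ia}=0$ may meet in any way. Hoeffding's inequality, which [1] also needs, is the only result we quote.

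Theorem 5 gives more than Theorem 1 requires. For rank at most $r$, the term $k((k+1)n+m)\log n$ may be replaced by

$$r(n+m)\log(n+2)+rn\log m.$$

This is linear in the rank, as was conjectured in [1] and proved in [2] using Warren's theorem. Warren's theorem also saves a factor of order $r$ inside the logarithm, which matters when the rank is large. Our argument does not recover that saving, and Theorem 1 does not need it.
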